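# The price of a saturated input: minimax regret for online control of linear systems with state and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the regret bound of Nonhoff and Müller for online control of constrained linear systems can be improved. In their setting, any two admissible states can be connected in $\mu$ steps, and the cost minimizers are steady states at distance at least $\delta$ from the boundary of the state constraints. We find the minimax regret, in the worst case over all such plants with $\|A\|\le\rho$, up to absolute constants. For $\rho\ge1$, normalized data, $\delta\le1/20$, $T$ stages and path length $3\le P\le T/\mu$, it is of order
$$\mu P+G\min\{\mu P/\delta,\ \sqrt{\mu PT}\},$$
where $G\le1$ bounds the gradient of the input cost at the optimal input. Hence, the margin on the *state* matters only if the optimal *input* is saturated. For fixed $\rho\in[1/2,1)$, the factor $1/\delta$ improves to $1/\sqrt\delta$ and no further. One algorithm attains all these rates. Finally, we give a scalar plant on which no finite preview of the costs reduces the regret per unit path length below order $G\mu/\delta$ on long horizons.

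## I. INTRODUCTION

Controllers based on online convex optimization (OCO) steer a dynamical system while its cost functions are revealed one at a time. Their performance is measured by dynamic regret, the excess cost over the best trajectory in hindsight. For smooth and strongly convex costs, regret linear in the path length $P$ of the minimizers is achievable without dynamics [2] and for unconstrained linear systems [3], [4].

Nonhoff and Müller [1] obtained such a bound under pointwise state and input constraints. They require controllability under constraints in $\mu$ steps, a margin $\delta$ between the optimal states and the constraint boundary, and a bound on $\|A\|$. Their coefficient of $P$ contains terms of order $\mu/\delta$ and $\mu^2\|S_c\|/\delta$, where $S_c$ is the $\mu$-step controllability matrix. Later work treats disturbances and uses reference governors [5]–[7], again with coefficients that depend on the plant and on a constraint tightening.

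The closest lower bounds are those of Li, Qu and Li [8] for quadratic switching costs and of Li, Chen and Li [3] for unconstrained tracking. There, the optimal coefficient of $P$ decays exponentially in the length of a preview window. Exponential decay of regret is also known for constrained model predictive control, under regularity conditions on the active constraints [9]. For constrained storage systems, a $\sqrt T$ lower bound against a fixed policy class is given in [10]. None of these results decides which of the quantities in the bound of [1] are needed.

We answer this question with matching bounds for the worst case over the plants of [1].

- The dimensions, the matrix $B$, and any growth of $\|A\|$ beyond $1$ can be removed from the bound.
- The margin can be removed if the input cost has zero gradient at the optimal input.
- Otherwise, a small margin costs a factor of order $1/\delta$ in general, and $1/\sqrt\delta$ for plants with a fixed contraction bound $\rho\in[1/2,1)$.
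- On long horizons, the factor $1/\delta$ survives every finite preview, in contrast to [3], [8].

Section II states the problem and Section III the algorithm. Section IV contains the main results, Section V describes the hard examples, and Section VI concludes. The theorems are proved in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Pi_{\mathcal S}$ is the projection onto $\mathcal S$. The state and input parts of a pair $c\in\mathbb R^n\times\mathbb R^m$ are $c^x$ and $c^u$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants. No constant has been optimized.

## II. SETTING

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad z_t:=(x_t,u_t)\in\mathcal X\times\mathcal U, \tag{1}$$
for $t=0,\dots,T-1$. An input sequence is *feasible* if it and the resulting states satisfy the constraints. Throughout, the parameters range over
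$$\mu\in\{1,2,\dots\},\quad 0<\delta\le\tfrac1{20},\quad \tfrac12\le\rho\le\infty,\quad 0\le G\le1,\quad 0<\alpha\le1 .$$

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are convex polytopes that lie in the unit balls and have $0$ in their interiors. Moreover, $\|A\|\le\rho$.

**Assumption 2.** For all $x,x'\in\mathcal X$, some feasible input sequence steers $x$ to $x'$ in $\mu$ steps.

Let $\bar{\mathcal X}$ be the set of points whose closed $\delta$-ball lies in $\mathcal X$, and let
$$\mathcal S=\{(x,u)\in\bar{\mathcal X}\times\mathcal U:\ x=Ax+Bu\}.$$
A *plant* consists of $(A,B,\mathcal X,\mathcal U)$ and a starting point $s_{-1}=(\theta_{-1},\eta_{-1})\in\mathcal S$, with $x_0=\theta_{-1}$. Any other initial state in $\mathcal X$ can first be steered to $\theta_{-1}$, which adds $O(\mu)$ to the regret.

**Assumption 3.** The costs are $L_t(x,u)=f_t^x(x)+f_t^u(u)$, where both terms are $\alpha$-strongly convex and $1$-smooth. The minimizer $s_t=(\theta_t,\eta_t)$ of $L_t$ over $\mathcal X\times\mathcal U$ lies in $\mathcal S$. Furthermore,
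$$\|\nabla f_t^u(\eta_t)\|\le G,\qquad \sum_{t=0}^{T-1}\big(\|\theta_t-\theta_{t-1}\|+\|\eta_t-\eta_{t-1}\|\big)\le P .$$

These are the assumptions of [1], with lengths and costs normalized, except for two points. First, $\rho$ is not tied to the condition number of the costs. Second, we keep track of $G$. Since $\theta_t$ is interior, $\nabla f_t^x(\theta_t)=0$. However, [1] allows $\eta_t$ to lie on the boundary of $\mathcal U$, and $G$ measures how hard the cost pushes against that boundary.

An online algorithm knows the plant, chooses $u_t$ from $L_0,\dots,L_{t-1}$, and must satisfy (1). Its regret is
$$\mathcal R=\sum_{t=0}^{T-1}\big(L_t(z_t)-L_t(z_t^*)\big),$$
where $z^*$ is the cheapest feasible trajectory from $x_0$. The minimax regret is
$$\mathcal R^*=\sup_{\text{plants}}\ \inf_{\text{algorithms}}\ \sup_{\text{costs}}\ \mathcal R,$$
where plants of all dimensions and cost sequences range over Assumptions 1–3.

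The results are expressed through
$$\nu=\delta\max\{1-\rho,0\},\qquad H=\min\{\mu,\lceil1/\nu\rceil\},\qquad \Delta=\delta+\sqrt{H\nu}+\sqrt{HP/T}, \tag{2}$$
with $H=\mu$ if $\nu=0$. Here, $\nu$ is a speed at which a contractive plant can follow a moving steady state within the margin. We regard $H$ as an effective horizon and $\Delta$ as an effective margin. Note that $H\nu\le2$.

**Remark 4.** The lower bounds also hold for the expected regret of randomized algorithms on cost sequences fixed in advance. Replacing every input by its mean gives a deterministic algorithm that uses the same information. It is feasible by convexity, and no more expensive by Jensen's inequality.

## III. ALGORITHM

The algorithm maintains estimates $r_t\in\mathcal S$, computed from past costs, such that for some $\kappa\in[0,1)$
$$r_0=s_{-1},\qquad \|r_{t+1}-s_t\|\le\kappa\|r_t-s_t\|. \tag{3}$$
The choice $r_{t+1}=s_t$ gives $\kappa=0$. One projected gradient step $r_{t+1}=\Pi_{\mathcal S}(r_t-\nabla L_t(r_t))$ gives $\kappa=e^{-\alpha/2}$ [11, Thm. 3.10], because $s_t$ also minimizes $L_t$ over $\mathcal S$.

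---

**Algorithm 1**

Set $c_0=s_{-1}$. Set $\bar\nu=\nu$ if $H\nu\ge\delta^2$, and $\bar\nu=0$ otherwise. At time $kH$, for $k=0,1,\dots$:

1. Let $d_k=\|r_{kH}-c_k\|$ and $q_k=(r_{kH}-c_k)/d_k$, with $q_k=0$ if $d_k=0$.
2. For $0\le j\le H$, let $\ell_{k,j}=\min\{j\bar\nu,\ d_k/2\}$ and $\hat u_j=c_k^u+\ell_{k,j}q_k^u$.
3. If $H=\mu$, set $\beta_k=d_k/8$ and find any feasible $g_0,\dots,g_{H-1}$ that steers $x_{kH}$ to $r_{kH}^x+\delta q_k^x$. If $H<\mu$, set $\beta_k=0$ and $g_j=\hat u_j$.
4. For $0\le j<H$, apply $u_{kH+j}=(1-\beta_k)\hat u_j+\beta_kg_j$.
5. Set $\pi_k=(1-\beta_k)\ell_{k,H}+\beta_k(d_k+\delta)$ and $c_{k+1}=c_k+\pi_kq_k$.

---

The steady state $c_k$ serves as an anchor, which advances by $\pi_k$ towards the current estimate. Step 2 moves a reference slowly enough to respect the constraints, as a reference governor does [12].

Steps 3 and 4 use an idea of [1]: aim beyond the target by $\delta$ and take a convex combination. The essential change is the weight. For an error $d$, the weight in [1] is $d/(d+\delta)$, which removes the whole error within $\mu$ steps. Ours is proportional to $d$, so a small error never triggers a large maneuver. Algorithm 1 does not need to know $G$, $P$ or $T$.

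## IV. REGRET ANALYSIS

We begin with the guarantee for Algorithm 1, which holds even against the pointwise minimizers.

**Theorem 5.** *Let Assumptions 1–3 and (3) hold, and let $HP\le T$. Then Algorithm 1 satisfies the constraints, and*
$$\mathcal R\le\sum_{t=0}^{T-1}\big(L_t(z_t)-L_t(s_t)\big)\le\frac{300}{1-\kappa}\,HP\Big(1+\frac G\Delta\Big).$$

Our main result shows that this bound is tight in all parameters at once.

**Theorem 6.** *For all parameters in the ranges of Section II and $3\le P\le T/H$,*
$$\mathcal R^*\asymp HP\left(1+\frac{G}{\delta+\sqrt{H\nu}+\sqrt{HP/T}}\right). \tag{4}$$
*The lower bound is attained by plants with two states, three inputs and $\|A\|<1$, and by quadratic costs with identity Hessian.*

If $P>T/H\ge3$, then $\mathcal R^*\asymp T$. Indeed, $\mathcal R^*$ is nondecreasing in $P$, and each stage contributes at most $6$.

The hard plant depends on $P$ and $T$ only through $P/T$. We may therefore fix $P/T=\delta^2/H$ and let $T\to\infty$. This identifies the best worst-case coefficient $C$ in a bound $\mathcal R\le C_0+CP$ of the form in [1], even if $C_0$ may depend arbitrarily on the plant.

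| Case | Order of the best coefficient $C$ |
|---|---|
| $G\le\delta$, in particular $G=0$ | $H$ |
| $\rho\ge1$ | $\mu+G\mu/\delta$ |
| $\rho<1$ and $\delta^2\le\mu\nu\le1$ | $\mu+G\sqrt{\mu/((1-\rho)\delta)}$ |
| $\rho<1$ and $\mu\nu\ge1$ | $1/((1-\rho)\delta)$ |

As $\delta\to0$ with the other parameters fixed, the right-hand side of (4) tends to $\mu P+G\sqrt{\mu PT}$. Thus, sublinear path length gives sublinear regret uniformly in the margin. For $G>0$, however, no bound that is uniform in the margin can be linear in $P$ and independent of $T$.

Next, we say that an algorithm has *preview* $W$ if it knows $L_0,\dots,L_{t+W-1}$ when it chooses $u_t$. Consider the plant
$$x_{t+1}=x_t+\tfrac{4\delta}{\mu}(u_{t,1}-u_{t,2}),\qquad \mathcal X=[-2\delta,2\delta],\qquad\mathcal U=[-\tfrac12,\tfrac12]^2, \tag{5}$$
with $\theta_{-1}=0$ and $\eta_{-1}=(\frac12,\frac12)$. It satisfies Assumptions 1 and 2 with $\rho=1$.

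**Theorem 7.** *Let $G,P,\varepsilon>0$ and let $W\ge0$ be an integer. For all sufficiently large $T$ and every algorithm with preview $W$ for (5), there are costs satisfying Assumption 3, with $L_t(s_t)=0$, such that*
$$\mathcal R\ge\frac{G\mu P}{128\,\delta},\qquad \sum_t\|s_t-s_{t-1}\|^2\le\varepsilon,\qquad \sum_tL_t(z_t^*)\le\varepsilon .$$

For $G\ge\delta$ and $\rho\ge1$, a finite preview therefore improves the best coefficient $C$ by at most an absolute factor. The last two inequalities exclude two further improvements on this plant when $G>0$. The path length cannot be replaced by the squared path length, and no algorithm with finite preview has a bounded competitive ratio.

## V. EXAMPLES

### A. The plants behind Theorem 6

Let $0<h\le1/5$, $0<\omega\le1$ and $b>0$, and consider
$$\begin{aligned}
x_{t+1,1}&=x_{t,1}-\omega(x_{t,1}-u_{t,1})+b\,u_{t,2},\\
x_{t+1,2}&=(1-\omega)x_{t,2}+\tfrac\omega2(x_{t,1}-u_{t,1}).
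\end{aligned}\tag{6}$$
For an input vector $u=(u_1,u_2,u_3)$, put $w(u)=\frac12-u_3$. The constraints are
$$\begin{aligned}
\mathcal X&=[-h-\delta,\ h+\delta]\times[-\delta,\delta],\\
\mathcal U&=\{u:\ |u_1|\le h+\tfrac12w(u),\ \ |u_2|\le\tfrac12w(u),\ \ w(u)\le1\}.
\end{aligned}$$
The points
$$s^\sigma=\big((\sigma h,0),\ (\sigma h,0,\tfrac12)\big),\qquad\sigma\in\{-1,0,1\},$$
belong to $\mathcal S$, and the plant starts at $s^0$.

One may think of the third input as a production level. Lowering it by $w$ frees control authority. Without this authority, the narrow constraint on the second state ties the first input to the first state on average, and the first state can only drift slowly. After a setpoint change, a controller must either keep paying for the wrong input or give up production in order to move. This is a rent-or-buy dilemma in the sense of [13]. In hindsight, one moves earlier, while lost production is cheap.

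### B. The weight in [1] loses a factor $1/\delta$

For $G=0$, the factor $1/\delta$ in [1] is a property of that algorithm and not only of its analysis. Take
$$x_{t+1}=x_t+\tfrac{4\delta}\mu u_t,\qquad \mathcal X=[-2\delta,2\delta],\qquad \mathcal U=[-1,1],$$
with $L_t=\frac12(x-\theta_t)^2+\frac12u^2$. Let $\theta_t$ switch between $0$ and $\delta$ at times $0,2\mu,4\mu,\dots$. Let $T$ be a multiple of $2\mu$, so that $P=\delta T/(2\mu)$.

With unit step sizes and zero initialization, the algorithm of [1] changes its plan only directly after a switch. The new plan reaches the new setpoint in $\mu$ steps. Its inputs sum to $\pm\mu/4$, so they cost at least $\mu/32$, whichever feasible sequence is selected. Remaining at $0$ costs at most $\mu\delta^2\le\mu/400$ per switch. That algorithm therefore has regret at least $\mu P/(40\delta)$, whereas Theorem 5 with $\kappa=0$ gives $300\mu P$.

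## VI. CONCLUSION

We determined the minimax regret for the problem class of [1] up to absolute constants, in the parameter ranges of Theorem 6. A small state margin is expensive only in combination with a saturated optimal input. Contraction halves the exponent of the margin, whereas finite preview does not reduce it for general plants.

Formula (4) is a worst case over plants, and a particular plant may admit a smaller regret. We also leave open the optimal dependence on $\alpha$ when only one gradient per stage is available.

## APPENDIX

### A. Proof of Theorem 5

The diameter of $\mathcal X\times\mathcal U$ is less than $3$. For epoch $k$, let $\hat x_0,\dots,\hat x_H$ be the states generated by $\hat u$ from $x_{kH}$, and put
$$e_{k,j}=\hat x_j-c_k^x-\ell_{k,j}q_k^x.$$
We first establish feasibility and a lower bound on the progress $\pi_k$.

**Lemma 8.** *Algorithm 1 is well defined and feasible. For all $k$ and $j$, we have $c_k\in\mathcal S$, $\|e_{k,j}\|\le\delta$, $\pi_k\le d_k$, and*
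$$d_k\big(d_k+\delta+\sqrt{H\nu}\big)\le16\pi_k. \tag{7}$$
*If $\bar\nu=0$, all $e_{k,j}$ vanish.*

*Proof.* We argue by induction, starting from $c_0\in\mathcal S$ and $e_{0,0}=0$. The points $c_k+\ell_{k,j}q_k$ lie between $c_k$ and $r_{kH}$, so they belong to $\mathcal S$. As they are steady states,
$$e_{k,j+1}=Ae_{k,j}-(\ell_{k,j+1}-\ell_{k,j})q_k^x. \tag{8}$$
If $\bar\nu=0$, the errors remain zero. Otherwise $\rho<1$, and $\|e_{k,j+1}\|\le\rho\delta+\nu=\delta$. In both cases $\hat u$ is feasible, by the definition of $\bar{\mathcal X}$.

The point $r^x_{kH}+\delta q_k^x=c_k^x+(d_k+\delta)q_k^x$ lies in $\mathcal X$, so the sequence $g$ exists. The applied convex combination is feasible, and it ends at $c_{k+1}^x+e_{k+1,0}$ with
$$e_{k+1,0}=(1-\beta_k)e_{k,H}. \tag{9}$$
Moreover, $\pi_k\le d_k/2+d_k(d_k+\delta)/8\le d_k$. Hence $c_{k+1}\in\mathcal S$, which completes the induction.

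It remains to show (7). If $H<\mu$, then $1\le H\nu\le2$ and $\pi_k=\min\{H\nu,d_k/2\}\ge d_k/3$. The left-hand side of (7) is at most $5d_k$, so (7) holds.

If $H=\mu$, then $\beta_k\le3/8$ gives
$$16\pi_k\ge10\ell_{k,H}+2d_k(d_k+\delta).$$
The term $d_k\sqrt{H\nu}$ is bounded as follows:

- by $d_k\delta$, if $\bar\nu=0$;
- by $3\ell_{k,H}$, if $\ell_{k,H}=d_k/2$;
- by $(d_k^2+\ell_{k,H})/2$, if $\ell_{k,H}=H\nu$.

One of these cases always applies, and each yields (7). ∎

*Proof of Theorem 5.* Let $\bar P=P/(1-\kappa)$. By (3), $\|r_0-s_0\|=\|s_{-1}-s_0\|$, and for $t\ge1$
$$\|r_t-s_t\|\le\kappa\|r_{t-1}-s_{t-1}\|+\|s_t-s_{t-1}\|.$$
Summing, and using $\|r_{t+1}-r_t\|\le2\|r_t-s_t\|$, we get
$$\sum_t\|r_t-s_t\|\le\bar P,\qquad\sum_t\|r_{t+1}-r_t\|\le2\bar P. \tag{10}$$

Next, $d_0=0$ and $d_{k+1}\le d_k-\pi_k+\|r_{(k+1)H}-r_{kH}\|$. Together with $\pi_k\le d_k$, this gives $\sum_k\pi_k\le2\bar P$, where $k$ ranges over $kH<T$. By (7),
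$$\sum_kd_k^2+\big(\delta+\sqrt{H\nu}\big)\sum_kd_k\le32\bar P. \tag{11}$$
At most $T/H$ of the $d_k$ are nonzero. The Cauchy–Schwarz inequality thus yields $\sqrt{HP/T}\sum_kd_k\le\sqrt{32P\bar P}\le6\bar P$. Consequently,
$$\sum_kd_k\le38\bar P/\Delta. \tag{12}$$

For $t=kH+j$ with $0\le j<H$, write $e_t=e_{k,j}$. If $\bar\nu>0$, then (8) and (9) give $\|e_{t+1}\|\le\rho\|e_t\|+\ell_{k,j+1}-\ell_{k,j}$. Using $\ell_{k,H}\le2\pi_k$ and $\delta^2\le H\nu$, we obtain
$$\sum_t\|e_t\|^2\le\frac{\delta}{1-\rho}\sum_k\ell_{k,H}\le\frac{4\delta^2}{\nu}\bar P\le4H\bar P. \tag{13}$$
If $\bar\nu=0$, the left-hand side is zero.

Now let $\zeta_t=\|r_{kH}-s_t\|\le3$. By (10) and the triangle inequality, $\sum_t\zeta_t\le3H\bar P$. Define $\phi_t=z_t-s_t-(e_t,0)$. Then
$$\phi_t=\big(z_t-(\hat x_j,\hat u_j)\big)+\big(c_k+\ell_{k,j}q_k-r_{kH}\big)+\big(r_{kH}-s_t\big),$$
so $\|\phi_t\|\le3\beta_k+d_k+\zeta_t\le2d_k+\zeta_t$. From (11), (12) and $\Delta\le3$, it follows that
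$$\sum_t\|\phi_t\|\le85H\bar P/\Delta,\qquad\sum_t\|\phi_t\|^2\le274H\bar P. \tag{14}$$

Finally, smoothness and $\nabla f_t^x(\theta_t)=0$ imply
$$L_t(z_t)-L_t(s_t)\le G\|u_t-\eta_t\|+\tfrac12\|z_t-s_t\|^2\le G\|\phi_t\|+\|\phi_t\|^2+\|e_t\|^2.$$
The claim follows from (13), (14) and $L_t(s_t)\le L_t(z_t^*)$. ∎

### B. Proof of Theorem 6

The upper bound is Theorem 5 with $\kappa=0$. For the lower bound we use the plants (6). With $y_t=x_{t,1}+2x_{t,2}$, their dynamics are equivalent to
$$y_{t+1}-y_t=-2\omega x_{t,2}+b\,u_{t,2}, \tag{15}$$
$$u_{t,1}=x_{t,1}-2x_{t,2}-\tfrac2\omega(x_{t+1,2}-x_{t,2}). \tag{16}$$

**Lemma 9.** *The plant (6) satisfies Assumptions 1 and 2 if*
$$\omega\ge2(1-\rho),\qquad3\delta+\frac{4\delta}{H\omega}\le\frac12,\qquad\frac{2h+6\delta}{H}+2\omega\delta\le\frac b2. \tag{17}$$

*Proof.* Both polytopes have $0$ in their interior. They lie in the unit balls because $h\le1/5$ and $\delta\le1/20$. The matrix $A$ is $(1-\omega)I$ plus a matrix of norm $\omega/2$, so $\|A\|\le1-\omega/2\le\rho$.

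Join two given states by a straight line, traversed at constant speed in $\mu\ge H$ steps. In each step, $x_{t,2}$ changes by at most $2\delta/H$, and $y_t$ by at most $(2h+6\delta)/H$. Define the first two inputs by (15) and (16), and take $w(u_t)=1$. Then (17) gives $|u_{t,1}|\le h+\frac12$ and $|u_{t,2}|\le\frac12$, so $u_t\in\mathcal U$. ∎

*Proof of the lower bound.* The cost sequence consists of cycles with three phases: $N$ steps with minimizer $s^0$, then $K$ steps with minimizer $s^\sigma$, where $\sigma=\pm1$, and then $N$ steps with minimizer $s^0$. Each cycle has path length $4h$. After the last cycle, the minimizer stays at $s^0$. Unless stated otherwise, $L_t(z)=\frac12\|z-s_t\|^2$.

Let $t_0$ be the first time of a middle phase. The state $x_{t_0}$ of a deterministic algorithm is determined by earlier costs, so $\sigma$ may be chosen as a function of $x_{t_0}$.

We compare the algorithm with a *ramp of height* $a\le h$. This trajectory keeps $x_{t,2}=0$ and $u_{t,1}=x_{t,1}$. It moves $x_{t,1}$ at constant speed from $0$ to $\sigma a$ in the first phase, rests in the second, and returns to $0$ in the third. While moving, it uses $|u_{t,2}|=a/(bN)$, and it always takes $w(u_t)=2|u_{t,2}|$. It is feasible if $a\le bN/2$, and it costs nothing after the last cycle.

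**Case 1: $G\ge12000\Delta$.** Choose $h\in[100\Delta,200\Delta]$ such that $1/h$ is an integer. This is possible because $200\Delta\le G/60\le1/60$. Put
$$N=K=H/h,\qquad b=6/K,\qquad\omega=\max\{2(1-\rho),\ 1/K\}.$$
By (2),
$$\delta\le\frac h{100},\qquad\omega\delta K\le\max\Big\{\frac{2H\nu}h,\ \delta\Big\}\le\frac h{100}. \tag{18}$$
The last two expressions bounded in (17) are therefore at most $0.03h+0.04$ and $2.08h/H$. Since $b/2=3h/H$, Lemma 9 applies.

In the middle phase, use
$$L_t(z)=\tfrac12\|z-s^\sigma\|^2+\tfrac G2\psi(u),\qquad\psi(u)=h-\sigma u_1+w(u).$$
On $\mathcal U$ we have $\psi\ge w/2\ge0$, and $\psi$ vanishes at the input part of $s^\sigma$. Hence $s^\sigma$ is the minimizer, and the gradient there has norm $G/\sqrt2$.

Choose $\sigma$ such that $\sigma y_{t_0}\le0$. Let $D=\sum w(u_t)$ and $Q=\sum\psi(u_t)$, with sums over the middle phase. By (15) and (18), throughout this phase
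$$\sigma y_t\le2\omega\delta K+bD/2\le0.02h+3D/K.$$
Insert $x_{t,1}-2x_{t,2}=y_t-4x_{t,2}$ into (16) and sum. The last term telescopes, so
$$\sum\sigma u_{t,1}\le0.02Kh+3D+4\delta K+4\delta/\omega\le0.1H+3D.$$
Thus $Q\ge0.9H-2D$. Since also $Q\ge D/2$, we conclude that $Q\ge0.18H$. The algorithm therefore pays at least $0.09GH$ in each cycle.

The ramp of height $h$ pays nothing in the middle phase. In the other phases it has $|u_{t,2}|=h/6$ and $w(u_t)=h/3$, so it pays at most $1.1h^2$ per step. Its cost per cycle is at most $2.2Hh\le0.04GH$.

Use $\lfloor P/(4h)\rfloor\ge P/(8h)$ cycles. They take at most $3HP/(4h^2)\le T$ steps, because $h^2\ge HP/T$. Hence
$$\mathcal R\ge\frac P{8h}\cdot\frac{GH}{20}\ge\frac{GHP}{32000\,\Delta}.$$
As $G\ge\Delta$, this proves the lower bound in (4).

**Case 2: $G<12000\Delta$.** It suffices to bound $\mathcal R$ below by an absolute multiple of $HP$. We use costs without a linear term. Put
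$$h=\tfrac15,\qquad b=18/H,\qquad\omega=\max\{2(1-\rho),\ 1/H\}.$$
Then $\omega\delta\le4/H$, and (17) holds because $\delta\le1/20$.

Let $\lambda=10^{-4}$ if $\delta\le10^{-7}$, and $\lambda=10^{-10}$ otherwise. In both cases,
$$17\lambda^2+\min\{4\delta,\ 4\lambda^2/\delta\}\le\lambda/100. \tag{19}$$
Take $K=\lceil\lambda^2H\rceil$, $N=\lceil\lambda H\rceil$ and $a=\lambda/25$. Choose $\sigma$ such that $\sigma x_{t_0,1}\le0$.

We bound the movement of the first state over $j\le K-1\le\lambda^2H$ steps in two ways. By (6) and $|x_{t,1}-u_{t,1}|\le1$, it is at most
$$j(\omega+b/2)\le4\lambda^2/\delta+9\lambda^2.$$
By (15) and $x_{t,1}=y_t-2x_{t,2}$, it is also at most
$$4\delta+j(2\omega\delta+b/2)\le4\delta+17\lambda^2.$$
Thus (19) gives $\sigma x_{t,1}\le a/4$ throughout the middle phase. In each cycle, the algorithm pays at least
$$\tfrac12Kh^2-\tfrac14Kha.$$
The ramp of height $a$ is feasible. Since $N\le2K/\lambda$ and $a=\lambda h/5$, its state cost per cycle is at most
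$$\tfrac12K(h-a)^2+Na^2\le\tfrac12Kh^2-Kha+\frac{5Ka^2}{2\lambda}=\tfrac12Kh^2-\tfrac12Kha.$$

To handle its input cost, replace $(B,\mathcal U,\eta_t)$ by $(B/\gamma,\gamma\,\mathcal U,\gamma\eta_t)$ from the outset, where $\gamma\in(0,1]$, and keep the identity Hessian. The feasible state trajectories are unchanged, and the path length does not increase. The input cost per step is at most $2\gamma^2$. Choose $\gamma$ so small that it totals at most $Kha/8$ per cycle.

Each cycle now contributes at least $Kha/8\ge\lambda^3H/1000$ to the regret. It lasts at most $3H$ steps and has path length less than $3$. Since $HP\le T$, we may use $\lfloor P/3\rfloor\ge P/6$ cycles, which gives $\mathcal R\ge\lambda^3HP/6000$. ∎

### C. Proof of Theorem 7

Let $b=4\delta/\mu$, $N=\lceil1/b\rceil$ and $\eta=(\frac12,\frac12)$. Fix $h>0$ so small that
$$h\le\min\{\delta,\ P/2\},\qquad(2N+W)h\le\min\{G/(8b),\ \varepsilon/P\},$$
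and put $K=\lceil2G/(bh)\rceil$. Consider the costs
$$L_t(x,u)=\tfrac12(x-\theta_t)^2+\tfrac12\|u-\eta\|^2+p_t(1-u_1-u_2).$$
A cycle consists of four phases:

| Phase | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Length | $N$ | $W$ | $K$ | $N$ |
| $\theta_t$ | $0$ | $0$ | $\sigma h$ | $0$ |
| $p_t$ | $0$ | $G/2$ | $G/2$ | $0$ |

Use $J=\lfloor P/(2h)\rfloor\ge P/(4h)$ cycles, followed by $\theta_t=p_t=0$, and let $T\ge J(2N+W+K)$. On $\mathcal U$ we have $1-u_1-u_2\ge|u_1-u_2|$. Hence the minimizer of $L_t$ is $(\theta_t,\eta)$, and Assumption 3 holds.

Let $t_0$ be the first time after phase 1. The state $x_{t_0}$ is determined before any cost of phase 3 enters the preview window. We may therefore choose $\sigma=\pm1$ such that $\sigma x_{t_0}\le0$.

Suppose that $\sigma x_t\ge h/2$ at some time in phase 3. Then $\sum|u_{t,1}-u_{t,2}|\ge h/(2b)$ over phases 2 and 3, which costs at least $Gh/(4b)$. Otherwise, the state cost in phase 3 is at least $Kh^2/8\ge Gh/(4b)$.

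For comparison, move at constant speed to $\sigma h$ in phase 1, apply $\eta$ in phases 2 and 3, and return to $0$ in phase 4. Each moving step lowers one input by $h/(bN)\le h$, at a time when $p_t=0$. This trajectory costs at most $(2N+W)h^2\le Gh/(8b)$ per cycle. Consequently,
$$\mathcal R\ge J\,\frac{Gh}{8b}\ge\frac{GP}{32b}=\frac{G\mu P}{128\,\delta}.$$
The optimal cost and the squared path length $2Jh^2$ are both at most $J(2N+W)h^2\le\varepsilon$. ∎

## REFERENCES

[1] M. Nonhoff and M. A. Müller, "An online convex optimization algorithm for controlling linear systems with state and input constraints," *American Control Conference*, 2021. arXiv:2005.11308.

[2] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *IEEE Conference on Decision and Control*, 2016.

[3] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," *NeurIPS*, 2019. arXiv:1906.11378.

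[4] M. Nonhoff and M. A. Müller, "Online gradient descent for linear dynamical systems," *IFAC World Congress*, 2020.

[5] M. Nonhoff, J. Köhler, and M. A. Müller, "Online convex optimization for constrained control of linear systems using a reference governor," *IFAC World Congress*, 2023.

[6] M. Nonhoff, E. Dall'Anese, and M. A. Müller, "Online convex optimization for robust control of constrained dynamical systems," arXiv:2401.04487, 2024.

[7] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160, 2026.

[8] Y. Li, G. Qu, and N. Li, "Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit," arXiv:1801.07780, 2018.

[9] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," *NeurIPS*, 2022. arXiv:2210.12312.

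[10] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690, 2026.

[11] S. Bubeck, "Convex optimization: Algorithms and complexity," *Foundations and Trends in Machine Learning*, vol. 8, 2015.

[12] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, 2017.

[13] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, 1988.
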